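# Six is the order barrier for explicit Runge–Kutta methods with TVD Engquist–Osher adjoints for convex conservation laws

Claude

*Autonomous unpublished manuscript*

**Abstract.** Discrete adjoints for the optimal control of scalar conservation laws with convex flux are considered. Hajian, Hintermüller and Ulbrich showed that strong stability preserving (SSP) Runge–Kutta methods make the adjoints of the Engquist–Osher and modified Lax–Friedrichs schemes total variation diminishing (TVD). Explicit SSP methods have order at most four. Here it is determined how far the order can be raised once SSP is given up. An explicit method of classical order six, without downwinding, is shown to exist for which both schemes are monotone and their adjoints are TVD and nonexpansive in the maximum norm. The CFL restriction, and for Lax–Friedrichs a bound on the viscosity parameter, do not depend on the convex flux. For the Engquist–Osher scheme, no explicit method of order seven has either adjoint property under any such restriction. For methods in which every stage uses the preceding one, SSP is proven to be necessary for these two properties of that scheme. The sixth-order method is an existence result: its CFL constant is positive but is not estimated.

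*Key words.* Optimal control, discrete adjoint, scalar conservation laws, Runge–Kutta methods, order barrier.

## 1 Introduction

We study the time discretization of the problem

$$\min_{u}\int_{\mathbb R}G(y(x,T))\,dx,$$

where $y$ is the entropy solution of

$$y_t+f(y)_x=0,\qquad y(\cdot,0)=u, \tag{1}$$

and $f$ is convex. When the problem is discretized first and optimized afterwards, the gradient is computed from the transposed linearization of the scheme. This discrete adjoint should share two properties of the continuous one: neither its maximum norm nor its total variation should grow backward in time.

Hajian, Hintermüller and Ulbrich [HHU17, Theorem 4.4] obtain both properties for the Engquist–Osher (EO) and modified Lax–Friedrichs (LF) schemes by using an explicit SSP Runge–Kutta (RK) method. This limits the order to four [Kra91, RS02]. That limit, however, belongs to methods that must work for every differential equation with a stable Euler step. For a convex flux, each off-diagonal entry of the Jacobian is a monotone function of one cell value. A stage that is a convex combination of other stages is therefore controlled by them, and it can carry a negative weight.

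After fixing the setting in Section 2, we exploit this observation in Section 3 and find its limit in Section 4. Section 5 describes two situations in which it gives nothing. The results are the following.

- Theorem 3.4: There is an explicit RK method of order six for which the state scheme is monotone and the adjoint is TVD and nonexpansive in the maximum norm. This holds for all convex fluxes under one CFL condition, for EO and for LF with a small enough viscosity parameter.
- Theorem 4.6: For EO, no explicit RK method of order seven has either adjoint property under a CFL condition that is uniform over convex fluxes.
- Theorem 5.1: Suppose every stage, and the final update, uses the preceding stage. Then the uniform CFL constant for maximum-norm stability of the EO adjoint equals the SSP coefficient. The constant for TVD lies between half of that coefficient and the coefficient itself.
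- Proposition 5.2: If non-convex fluxes are admitted, maximum-norm stability of the EO adjoint forces order at most four.

Order always means the classical order of the time integrator. The schemes remain first order in space.

SSP methods go back to Shu and Osher [SO88]. Their step size bound is sharp over general differential equations [Kra91, FS04]. The barrier four has been passed by enlarging the class of methods, with downwind operators [RS04], several steps [BGG17] or second derivatives [CGGS16]. It persists for effective order [HMKV13].

Closest to our question are works that restrict the class of problems instead, by Higueras [Hig13] and by Fekete, Ketcheson and Lóczi [FKL18]. The latter treat upwind semi-discretizations whose coefficients vary independently from stage to stage. They find step sizes beyond the SSP bound, but prove that a non-confluent irreducible method with a negative coefficient cannot preserve positivity. Convexity removes this independence. We know of no earlier explicit RK method of order above four that makes the EO scheme monotone for all convex fluxes.

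Three ideas are borrowed. Order conditions that form a sum of squares underlie the barrier in [Kra91]. Test problems that isolate single stages appear in [Kra91, FKL18]. Duality with nonnegative polynomials is used for multistep methods in [NK15].

## 2 Numerical methods

### 2.1 Discretization of the state

Let $h$ be the mesh size, $k$ the time step and $\lambda=k/h$. Grid functions belong to $\ell^\infty(\mathbb Z)$, and $|y|_{\rm TV}=\sum_j|y_{j+1}-y_j|$. The numerical fluxes are

$$\hat f_{\rm EO}(v,w)=\frac{f(v)+f(w)}2-\frac12\int_v^w|f'|,\qquad \hat f_{\rm LF}(v,w)=\frac{f(v)+f(w)}2-\frac{\gamma}{2\lambda}(w-v).$$

Put $K(y)_j=-\lambda\big(\hat f(y_j,y_{j+1})-\hat f(y_{j-1},y_j)\big)$. An explicit RK method is given by a strictly lower triangular $A\in\mathbb R^{s\times s}$ and by $b\in\mathbb R^s$. One step reads

$$Y^i=y+\sum_l a_{il}K(Y^l),\qquad S(y)=y+\sum_l b_lK(Y^l). \tag{2}$$

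We write $a^i$ for the rows of $A$, $e_i$ for the unit vectors, $\mathbf 1$ for the vector of ones, and $c=A\mathbf 1$. Inequalities between vectors or matrices, and functions of vectors, are understood entrywise.

The Jacobian of $K$ is

$$(K'(y)w)_j=\alpha(y_{j-1})w_{j-1}+\beta(y_{j+1})w_{j+1}-(\alpha+\beta)(y_j)\,w_j. \tag{3}$$

The *rates* are $\alpha=\lambda\max(f',0)$ and $\beta=\lambda\max(-f',0)$ for EO. They are $\alpha=(\gamma+\lambda f')/2$ and $\beta=(\gamma-\lambda f')/2$ for LF. For convex $f$ all of them are monotone functions.

### 2.2 Discrete adjoint and CFL constants

One adjoint step is $p\mapsto S'(y)^\top p$. It preserves constants, because the scheme is conservative. Hence it is nonexpansive in the maximum norm exactly when $S'(y)\ge0$.

To treat the total variation, let $(\Delta p)_j=p_{j+1}-p_j$. It follows from (3) that $\Delta K'(y)^\top=M(y)^\top\Delta$, where

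$$(M(y)z)_j=\alpha(y_j)(z_{j-1}-z_j)+\beta(y_{j+1})(z_{j+1}-z_j). \tag{4}$$

For the EO scheme, let $\nu_\infty$ be the supremum of all $\nu$ with the following property. Whenever $f$ is smooth, $f''>0$ and $\lambda|f'|\le\nu$ on $[\inf y,\sup y]$, the adjoint step at $y$ is nonexpansive in the maximum norm. Define $\nu_{\rm TV}$ in the same way with $|\cdot|_{\rm TV}$.

The SSP coefficient $\mathcal C$ is the supremum of all $r\ge0$ with

$$(I+rA)^{-1}\mathbf 1\ge0,\quad (I+rA)^{-1}A\ge0,\quad b^\top(I+rA)^{-1}\ge0,\quad r\,b^\top(I+rA)^{-1}\mathbf 1\le1, \tag{5}$$

and is zero if there is no such $r$. If (5) holds with $r>0$, the stages and $S(y)$ are convex combinations of $y$ and of the Euler steps $Y^l+K(Y^l)/r$; see [FS04]. Thus [HHU17, Section 3.3 and Theorem 4.4] gives

$$\nu_\infty\ge\mathcal C,\qquad \nu_{\rm TV}\ge\mathcal C/2. \tag{6}$$

**Remark 2.1** (order of the adjoint). For a fixed smooth semi-discretization, the derivative of an RK step is the RK step for the variational equation. The adjoint with respect to the initial data therefore has the classical order of the method [San06, SS16]. The additional conditions of [Hag00] concern controls in the right-hand side. The order reduction stated in Theorem 4.6 of the preprint [HHU17] comes from a computational slip. The expression evaluated there as $1/3$ equals the required value $1/6$, as one can check on the three-stage method of its Table 1.

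## 3 A sixth-order method with a stable adjoint

### 3.1 Order conditions

Let $\mathcal T_d$ be the set of rooted trees with at most $d$ vertices. We write $|\tau|$ for the number of vertices of $\tau$ and $\tau!$ for its density. For $x\in\mathbb R^{\mathcal T_{d-1}}$ and $\tau=[\sigma_1,\dots,\sigma_n]\in\mathcal T_d$, put $\psi_\tau(x)=x_{\sigma_1}\cdots x_{\sigma_n}$, the empty product being one. If $x_\sigma$ is given the weight $|\sigma|$, the components of $\psi$ are exactly the monomials of weight at most $d-1$.

The elementary weights of a row $a\in\mathbb R^s$ are defined by

$$\omega_1(a)=\sum_la_l,\qquad \omega_d(a)=\sum_l a_l\,\psi(\omega_{d-1}(a^l))\in\mathbb R^{\mathcal T_d}.$$

They are linear in $a$. Their exact counterparts $\xi_d(t)_\tau=t^{|\tau|}/\tau!$ satisfy

$$\xi_d(t)=\int_0^t\psi(\xi_{d-1}(t'))\,dt'. \tag{7}$$

The method $(A,b)$ has order at least $d$ if and only if $\omega_d(b)=\xi_d(1)$ [HNW93, Section II.2].

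The number six enters through the next lemma.

**Lemma 3.1.** *Let $2\le d\le6$. Let $\Sigma$ be the convex hull of $\xi_{d-1}(t_1),\dots,\xi_{d-1}(t_d)$ with distinct $t_i$, and let $U\supset\Sigma$ be open in $\mathbb R^{\mathcal T_{d-1}}$. Then there is a finite set $X\subset U$ such that every $z\in\mathbb R^{\mathcal T_d}$ can be written as*

$$z=\sum_{x\in X}\delta_x\psi(x),\qquad \delta_x\ge0\ \text{ for }x\notin\Sigma,\qquad \|\delta\|_1\le{\rm const}\cdot\|z\|_1 .$$

*Proof.* It suffices to show that $\psi(U)\cup-\psi(\Sigma)$ generates the whole space as a convex cone. We can then represent each signed unit vector by finitely many generators.

If the cone is not the whole space, it lies in a closed half-space. So there is a polynomial $\pi\ne0$ of weight at most five with $\pi\ge0$ on $U$ and $\pi=0$ on $\Sigma$.

Let $\Lambda$ be the subspace of all $x$ for which $\sigma!\,x_\sigma$ depends only on $|\sigma|$. It has dimension $d-1$. By the Vandermonde determinant, $\Sigma$ is a full-dimensional simplex in $\Lambda$. Hence $\pi$ vanishes on $\Lambda$.

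Choose one tree $\sigma_n$ of each order $n$. Take as coordinates $u_n=\sigma_n!\,x_{\sigma_n}$ and, for the remaining trees, $v_\sigma=\sigma!\,x_\sigma-u_{|\sigma|}$. This change of variables preserves weights, and $\Lambda=\{v=0\}$. There is only one tree of order one and one of order two, so every $v_\sigma$ has weight at least three. Therefore $\pi$ has degree at most one in $v$. Since it vanishes at $v=0$, it is odd in $v$. Being nonnegative near a point of $\Sigma$, it vanishes identically, which is a contradiction. □

### 3.2 Construction of the method

The following definition records what we use about the matrices (3) and (4). The off-diagonal part of a matrix $Q$ is denoted by $Q^o$.

**Definition 3.2.** A tuple $Q=(Q_1,\dots,Q_s)$ of tridiagonal matrices is *$\rho$-compatible* with $A$ if all diagonal entries have modulus at most $\rho$, all $Q_l^o\ge0$, and

$$Q_i^o\le\sum_{l\in V}Q_l^o\qquad\text{whenever }a^i\in\operatorname{conv}\{a^l:l\in V\}.$$

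For such a tuple and a row $a$, define recursively

$$P[a]=I+\sum_la_lQ_lP_l,\qquad P_l=P[a^l].$$

Suppose a rule assigns to each compatible tuple a reference matrix $R\ge I$. We call $a$ *admissible* if there are constants $c_0,C_0,\rho>0$ such that

$$c_0R\le P[a]\le C_0R\qquad\text{for all $\rho$-compatible }Q.$$

Since $P[a]$ is affine in $a$, the set $\mathcal A$ of admissible rows is convex.

**Proposition 3.3.** *Let $1\le d\le6$ and let $\Theta\subset(0,\infty)$ be finite. There are a strictly lower triangular $A$ and a rule $R$ such that*

1. *$P_l\ge0$ for every stage $l$ and every $\rho$-compatible tuple, if $\rho$ is small enough;*
2. *$\omega_d(\mathcal A)$ is a neighbourhood of $\xi_d(t)$ for every $t\in\Theta$.*

*Proof.* For $d=1$ take $A=(0)$ and $R=I+Q_1^o$. Every $a>0$ is admissible.

Let $d\ge2$. For $t\in\Theta$, take the $d$-point Gauss rule on $[0,t]$, with nodes $t_i$ and weights $w_i>0$. Apply the induction hypothesis to the set of all these nodes. This gives $A$, $R$ and $\mathcal A$. The interior $U$ of $\omega_{d-1}(\mathcal A)$ is convex, so it contains each simplex $\Sigma_t=\operatorname{conv}\{\xi_{d-1}(t_i)\}$. Let $X_t\subset U$ be given by Lemma 3.1.

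For each $t$ we append the following stages, whose rows involve only the old stages.

- For each node $t_i$, one stage with a row in $\mathcal A$ whose elementary weights are $\xi_{d-1}(t_i)$. These $d$ stages form the set $V_t$.
- For each $x\in X_t\cap\Sigma_t$, one stage whose row is the convex combination of the rows of $V_t$ with elementary weights $x$.
- For each $x\in X_t\setminus\Sigma_t$, one stage with any row in $\mathcal A$ whose elementary weights are $x$.

Let $\mathcal N$ be the set of all new stages, and fix one row $a^*\in\mathcal A$. A tuple compatible with the enlarged matrix restricts to one compatible with $A$. All new rows lie in $\mathcal A$. Hence for small $\rho$, and with common constants,

$$c_0R\le P_l\le C_0R\quad(l\in\mathcal N),\qquad c_0R\le P[a^*]\le C_0R.$$

This proves the first assertion. Put

$$N=\sum_{l\in\mathcal N}Q_l^o,\qquad N_t=\sum_{l\in V_t}Q_l^o,\qquad R'=(I+N)R.$$

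We take $R'$ as the new reference matrix.

Fix $t$ and $0<\varepsilon<1$, and consider the rows

$$a=w+\varepsilon(a^*+\mathbf 1_{\mathcal N})+\delta. \tag{8}$$

Here $w$ places the Gauss weights on $V_t$. The vector $\delta$ is supported on the stages belonging to $X_t$, is nonnegative for $x\notin\Sigma_t$, and satisfies $C_0\|\delta\|_1\le c_0\min_iw_i$. Then

$$P[a]=(1-\varepsilon)I+\varepsilon P[a^*]+\sum_{l\in\mathcal N}a_l(Q_l-Q_l^o)P_l+\sum_{l\in\mathcal N}a_lQ_l^oP_l.$$

The first sum is bounded entrywise in modulus by $\rho C_0\|a\|_1R$. If $\delta_l<0$, the row of stage $l$ is a convex combination of the rows of $V_t$, so $Q_l^o\le N_t$. The second sum is therefore at least

$$c_0\big(\varepsilon N+\min_iw_i\,N_t\big)R-C_0\|\delta\|_1N_tR\ \ge\ \varepsilon c_0NR.$$

For $\rho C_0\|a\|_1\le\varepsilon c_0/2$ we conclude that $P[a]\ge\frac12\varepsilon c_0R'$. An upper bound by a multiple of $R'$ follows from $I\le R$ and $Q_l^o\le N$. Thus every row (8) is admissible.

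The Gauss rule integrates (7) exactly, so

$$\omega_d(a)=\xi_d(t)+\varepsilon\,\omega_d(a^*+\mathbf 1_{\mathcal N})+\sum_{x\in X_t}\delta_x\psi(x).$$

By Lemma 3.1, the last sum covers a ball around zero whose radius does not depend on $\varepsilon$. Choosing $\varepsilon$ small proves the second assertion. □

**Theorem 3.4.** *There are an explicit RK method of order six and a constant $\nu>0$ with the following property. Let $f\in C^1(\mathbb R)$ be convex, let $J$ be a compact interval, and assume*

$$\lambda\max_J|f'|\le\nu\quad\text{(EO)},\qquad\text{or}\qquad\lambda\max_J|f'|\le\gamma\le\nu\quad\text{(LF)}.$$

*On grid functions with values in $J$, the step $S$ is order preserving and TVD, and all stages and $S(y)$ take values in $J$. Moreover, for all $p$,*

$$\|S'(y)^\top p\|_\infty\le\|p\|_\infty,\qquad |S'(y)^\top p|_{\rm TV}\le|p|_{\rm TV}.$$

*Proof.* Apply Proposition 3.3 with $d=6$ and $\Theta=\{1\}$, and choose $b\in\mathcal A$ with $\omega_6(b)=\xi_6(1)$. Choose $\nu$ so that all $P_l$ and $P[b]$ are nonnegative for $2\nu$-compatible tuples.

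Replace $f$ outside $J$ by its tangent lines at the end points. This does not change $\hat f$ on $J\times J$, and it gives $0\le\alpha,\beta\le\nu$ on $\mathbb R$.

If $a^i$ is a convex combination of the rows $a^l$, $l\in V$, then by (2) $Y^i$ is the same combination of the $Y^l$. Since $\alpha$ is monotone and nonnegative,

$$\alpha(Y^i_j)\le\max_{l\in V}\alpha(Y^l_j)\le\sum_{l\in V}\alpha(Y_j^l),$$

and the same holds for $\beta$. Hence both tuples $(K'(Y^l))_l$ and $(M(Y^l))_l$ are $2\nu$-compatible with $A$.

For the first tuple, $P_l=\partial Y^l/\partial y$ and $P[b]=S'(y)$. So the stages and $S$ are order preserving. They fix constants and therefore stay in $J$, which shows that the modification of $f$ has no effect. The matrix $S'(y)$ is nonnegative with column sums one. This gives the maximum-norm bound for the adjoint and the $\ell^1$-contractivity of $S$. Comparing $y$ with its translate shows that $S$ is TVD.

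For the second tuple, $P[b]$ is nonnegative with row sums one, and $\Delta S'(y)^\top=P[b]^\top\Delta$. Taking $\ell^1$-norms proves the last estimate. □

The scheme is monotone, conservative and consistent. For fixed $\lambda$ and $u\in L^1\cap L^\infty$ with values in $J$, the discrete state thus converges to the entropy solution of (1) [CM80].

## 4 The order barrier

From now on we use the EO flux and absorb $\lambda$ into $f$.

Stages with equal rows can be merged. Stages that cannot be reached from $b$ through nonzero coefficients can be deleted. Neither operation changes the numerical solution of any differential equation. We therefore assume that the rows of $A$ are distinct and that all stages can be reached. For $q\in\mathbb R^s$ put

$$\tilde b(q)^\top=b^\top(I+\operatorname{diag}(q)A)^{-1}.$$

In the Neumann series for $\tilde b_i(q)$, different paths from $b$ to stage $i$ give different monomials. Consequently, **no $\tilde b_i$ is the zero polynomial**.

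### 4.1 The adjoint of a step function

Let $Y_j\in\mathbb R^s$ collect the stage values in cell $j$, and let $\Phi_{j+1/2}=\hat f(Y_j,Y_{j+1})$. Then

$$Y_j=y_j\mathbf 1+A(\Phi_{j-1/2}-\Phi_{j+1/2}). \tag{9}$$

Write $\alpha_j=\operatorname{diag}\alpha(Y_j)$ and $\beta_j=\operatorname{diag}\beta(Y_j)$. The derivatives $W_j$ of $Y_j$ and $\Psi_{j+1/2}$ of $\Phi_{j+1/2}$ with respect to $y_m$ are the unique solution of

$$W_j=\delta_{jm}\mathbf 1+A(\Psi_{j-1/2}-\Psi_{j+1/2}),\qquad\Psi_{j+1/2}=\alpha_jW_j-\beta_{j+1}W_{j+1}. \tag{10}$$

Apply one adjoint step to $p=\mathbf 1_{\{j>n\}}$. The result is zero far to the left and one far to the right. Its value in a cell $m\le n$ is

$$T_{n,m}=b^\top\Psi_{n+1/2}.$$

If $\nu<\nu_{\rm TV}$, the result is nondecreasing. If $\nu<\nu_\infty$, it differs from $1/2$ by at most $1/2$. In either case,

$$0\le T_{n,m}\le1\qquad\text{for all }m\le n\text{ and all }y, \tag{N}$$

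for every smooth $f$ with $f''>0$ and $|f'|\le\nu$.

These inequalities extend to every convex $f$ with $\sup|f'|<\nu$, if the slope at a stage value on a kink is read as a suitable subgradient. To see this, mollify $f$ and add $\varepsilon\sqrt{1+y^2}$. The stage values converge, and along a subsequence the slopes at them converge to subgradients [Roc70, Theorem 24.5]. Moreover, $T_{n,m}$ is a polynomial in finitely many rates. None of the computations below depends on the choice of subgradients.

**Lemma 4.1.**

(i) *If $\alpha_j=0$ for all $j\ge1$ and $\beta_1=\operatorname{diag}q$, then $T_{0,m}=\tilde b(q)^\top\alpha_0W_0$ for $m\le0$.*

(ii) *If all $\beta_j=0$, $\alpha_1=\operatorname{diag}q$ and $m=0$, then $W_0=(I+A\alpha_0)^{-1}\mathbf 1$ and*

$$\partial S(y)_1/\partial y_0=\tilde b(q)^\top\alpha_0W_0,\qquad T_{1,0}=(b-\tilde b(q))^\top\alpha_0W_0.$$

*Proof.* In case (i), (10) gives $W_j=0$ for $j\ge2$ and $W_1=A\Psi_{1/2}$. Hence $(I+\beta_1A)\Psi_{1/2}=\alpha_0W_0$.

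In case (ii), $W_j=0$ for $j<0$, $\Psi_{1/2}=\alpha_0W_0$ and $\Psi_{3/2}=\alpha_1A(\Psi_{1/2}-\Psi_{3/2})$. Hence $\Psi_{1/2}-\Psi_{3/2}=(I+\alpha_1A)^{-1}\alpha_0W_0$. □

### 4.2 Necessary conditions

Property (N) persists when $\nu$ is decreased, so in this subsection and the next we assume $8\nu\|A\|_\infty<1$.

Let $\mathcal G$ be the set of convex functions $g\ge0$ that vanish on $(-\infty,1]$, are $C^2$ with $g''>0$ on $(1,\infty)$, and satisfy $\sup g'<\nu$. For $g\in\mathcal G$ and $x\in(2,4)^L$, consider the upwind problem without inflow,

$$X_j=x_j\mathbf 1+A\big(g(X_{j-1})-g(X_j)\big),\quad -L\le j\le-1,\qquad g(X_{-L-1}):=0. \tag{11}$$

By induction over the stages, all stage values lie in $(3/2,9/2)$. We call $(g,x)$ *separated* if these $sL$ values are pairwise distinct. The next lemma is proved in Appendix A.

**Lemma 4.2.**

(i) *Let $(g,x)$ be separated. For all arrays $(\varphi,q)$ near $(g(X),g'(X))$ there is $\tilde g\in\mathcal G$ whose stage values $\tilde X$ for the data $x$ satisfy $\tilde g(\tilde X)=\varphi$ and $\tilde g'(\tilde X)=q$.*

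(ii) *Every pair $(g,x)$ is a limit of separated pairs, with uniform convergence of $g$ and $g'$.*

A *cut* is a set of stages of the form $\{i:v_i>\theta\}$ with $v\in\operatorname{range}A$ and $\theta\in\mathbb R$. For $\mu\in\mathbb R^s$ we write $\mu(H)=\sum_{i\in H}\mu_i$. Any cut can be realized as the set of positive stage values in the middle cell of a standing shock, and this yields our basic inequalities.

**Lemma 4.3.** *Assume (N) and let $(g,x)$ be separated. There is a neighbourhood $\mathcal O$ of $g'(X_{-1})$ such that, for all $q\in\mathcal O$, all cuts $H$ and $-L\le m\le-1$,*

$$\sum_{i\in H}\tilde b_i(q)\ge0,\qquad\sum_{i\in H}\tilde b_i(q)\,\frac{\partial\,(Ag(X_{-1}))_i}{\partial x_m}\ge0.$$

*Proof.* Write $H=\{Az>\theta\}$, where $\theta$ is not an entry of $Az$. After scaling, $z$ and $\theta$ are as small as we like. By Lemma 4.2(i) there is $\tilde g\in\mathcal G$ with

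$$\tilde g(\tilde X_{-1})=g(X_{-1})-z,\qquad\tilde g'(\tilde X_{-1})=q.$$

Take the convex flux $f(y)=g(y)+\varepsilon\max(y,0)+\tilde g(-y)$. Its EO flux is $\hat f(v,w)=g(v)+\varepsilon\max(v,0)+\tilde g(-w)$. Take the data

$$y_j=x_j,\quad y_{-j}=-x_j\quad(-L\le j\le-1),\qquad y_0=-\theta,\qquad y_j=-\tfrac12\quad(|j|>L).$$

For $\varepsilon=0$, the solution of (9) is

$$Y_j=X_j,\quad Y_{-j}=-\tilde X_j\quad(-L\le j\le-1),\qquad Y_0=Az-\theta\mathbf 1,$$

with the outer cells unchanged. Here we used that $|Y_0|<1$. At $\varepsilon=0$ we also have $W_0=\mathbf 1$ for $m=0$, and $W_0=\partial_{x_m}Ag(X_{-1})$ for $m<0$.

For small $\varepsilon>0$ we have $\alpha_0=\varepsilon\operatorname{diag}\mathbf 1_H$ and $\alpha_j=0$ for $j\ge1$. Moreover $\beta_1\to\operatorname{diag}q$ as $\varepsilon\to0$. Insert this into Lemma 4.1(i), divide $T_{0,m}\ge0$ by $\varepsilon$, and pass to the limit. □

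**Corollary 4.4.** *Assume (N).*

(i) *$b(H)\ge0$ for every cut $H$.*

(ii) *Let $g\ge0$ be convex, zero on $(-\infty,1]$, with $\sup g'<\nu$. Then the vector $Ag(X_{-1})$ obtained from (11) is nondecreasing in each $x_m\in(2,4)$.*

*Proof.* For (i), apply Lemma 4.3 to separated pairs whose slopes tend to zero, and use $\tilde b(0)=b$.

For (ii), first let $(g,x)$ be separated. If $a^i$ is a vertex of the convex hull of the rows, then $\{i\}$ is a cut. The nonzero polynomial $\tilde b_i$ is nonnegative on $\mathcal O$, hence positive somewhere in $\mathcal O$. Lemma 4.3 gives $\partial_{x_m}(Ag(X_{-1}))_i\ge0$. Every row is a convex combination of vertices, so this holds for all $i$. By Lemma 4.2(ii) it holds for all $g\in\mathcal G$ and all $x$. Finally, every $g$ as in (ii) is a locally uniform limit of members of $\mathcal G$, and monotonicity passes to the limit. □

**Lemma 4.5.** *Suppose $\mu(H)\ge0$ for all cuts. Let $v\in\operatorname{range}A$ and $\mu(\{v>t\})=\mu(\{v\ge t\})=0$. Then $\mu_i=0$ whenever $v_i=t$.*

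*Proof.* Since the rows are distinct, some $z\in\operatorname{range}A$ has distinct entries. Let $\theta$ not be one of them. The sets

$$\{v>t\}\cup\{v=t,\ z>\theta\}\qquad\text{and}\qquad\{v>t\}\cup\{v=t,\ z<\theta\}$$

are the cuts $\{v\pm\eta z>t\pm\eta\theta\}$ for small $\eta>0$. Their masses are nonnegative and add up to zero. So $\mu(\{v=t,\ z>\theta\})=0$ for every such $\theta$, and the claim follows. □

### 4.3 Methods of order seven

**Theorem 4.6.** *No explicit RK method of order at least seven satisfies (N) for any $\nu>0$. In particular, every such method has $\nu_\infty=\nu_{\rm TV}=0$.*

*Proof.* Suppose that a method of order seven satisfies (N). We show that certain stages have weight zero, that a convex flux can single out a set of these stages, and that this is impossible.

*Step 1: stages of weight zero.* Put $\ell=Ac^2-2A^2c\in\operatorname{range}A$. Three conditions of order seven give

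$$b^\top\ell^2=\frac1{63}-\frac4{126}+\frac4{252}=0.$$

On the other hand,

$$b^\top\ell^2=\int_0^\infty2t\,\big[b(\{\ell>t\})+b(\{-\ell>t\})\big]\,dt.$$

Both terms in the bracket are nonnegative by Corollary 4.4(i), and both are piecewise constant in $t$. Hence $b(\{\pm\ell>t\})=b(\{\pm\ell\ge t\})=0$ for all $t>0$. Lemma 4.5 yields

$$b_i=0\qquad\text{whenever }\ell_i\ne0. \tag{12}$$

*Step 2: a scaling limit.* For $0<\delta<1$ put $g_\delta(v)=\max(v,\delta v)$. Consider the upwind scheme with a flux that equals ${\rm const}+\kappa g_\delta(y-\bar y)$ on a fixed neighbourhood of $\bar y$. Take the data

$$y_j=\bar y+\kappa u_3\quad(j\le-3),\qquad y_{-2}=\bar y+\kappa^2u_2,\qquad y_{-1}=\bar y+\kappa^3u_1.$$

Since $g_\delta$ is positively homogeneous, (9) shows that, as $\kappa\to0$,

$$\frac{Y_{-2}-\bar y\mathbf 1}{\kappa^2}\to V_2:=u_2\mathbf 1+g_\delta(u_3)c,\qquad\frac{Y_{-1}-\bar y\mathbf 1}{\kappa^3}\to V_1:=u_1\mathbf 1+Ag_\delta(V_2). \tag{13}$$

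Apply this in (11) with $\bar y=3$, $g(y)=\kappa\max\{0,\,2\delta+g_\delta(y-3)\}$ and $L=s+3$. With this $L$, the left boundary does not influence the cells $-3,-2,-1$. Corollary 4.4(ii) shows that

$$V(u_1,u_2,u_3):=Ag_\delta(V_1)$$

is nondecreasing in each argument.

Differentiate $V(u_1,1,0)=Ag_\delta(u_1\mathbf 1+c)$ with respect to $u_1$ and let $\delta\to0$. This gives $A\mathbf 1_{\{c>t\}}\ge0$ for all $t$. Taking $t<\min c$ shows $c\ge0$. Therefore

$$Ac=\int_0^\infty A\mathbf 1_{\{c>t\}}\,dt\ge0,\qquad Ac^2=\int_0^\infty2t\,A\mathbf 1_{\{c>t\}}\,dt\ge0,$$

and these two vectors vanish on the same set $E$ of stages. For $i\in E$, the entries of $a^i$ sum to zero over each level set of $c$ with positive level. So for every function $\chi$,

$$(A\chi(c))_i=c_i\,\chi(0)\qquad(i\in E). \tag{14}$$

*Step 3: a cut of weight zero.* For $B>0$ let

$$v=V(0,1,-B/\delta)=Ag_\delta\big(Ag_\delta(\mathbf 1-Bc)\big).$$

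We make three observations.

- If $i\in E$, monotonicity gives $v_i\le V(0,1,0)_i=(Ac)_i=0$.
- If $i\notin E$ and $\ell_i=0$, then $(A^2c)_i=\frac12(Ac^2)_i>0$. Since $v/B\to-\delta^2A^2c$ as $B\to\infty$, we have $v_i<0$ for large $B$.
- As $b^\top Ac=1/6$, there is a first stage $n\notin E$. By (14), $(Ag_\delta(\mathbf 1-Bc))_l=c_l$ for $l<n$. Hence $v_n=(Ac)_n>0$.

Fix such a large $B$, depending on $\delta$, and let $H_\delta$ be the set of stages where $v$ is maximal. It is a nonempty cut on which $\ell_i\neq0$. By (12), $b(H_\delta)=0$. Along some sequence $\delta\to0$, the set $H_\delta$ is a fixed set $H$.

*Step 4: the contradiction.* Fix a separated pair $(g,x)$ with $L=1$, and let $\mathcal O$ be as in Lemma 4.3. After shrinking $\mathcal O$, Lemma 4.2(i) provides for each $q\in\mathcal O$ a function $\tilde g\in\mathcal G$ with

$$\tilde X=x\mathbf 1-A\tilde g(\tilde X),\qquad\tilde g'(\tilde X)=q.$$

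Take the increasing convex flux $f=\tilde g+\kappa g_\delta$, for which EO is the upwind scheme. In the cells $j\le-1$, use the data of Step 2 with $\bar y=0$ and $(u_1,u_2,u_3)=(0,1,-B/\delta)$. Put $y_0=-\kappa^4\theta$, where $\theta$ lies strictly between the two largest distinct entries of $v$. Put $y_j=x$ for $j\ge1$.

By (9) and (13), $\kappa^{-4}Y_0\to v-\theta\mathbf 1$ and $Y_1\to\tilde X$ as $\kappa\to0$. Hence, for small $\kappa$,

$$\alpha_0=\kappa\operatorname{diag}\big(\delta\mathbf 1+(1-\delta)\mathbf 1_H\big),$$

while $\alpha_1\to\operatorname{diag}q$. Lemma 4.1(ii) and $T_{1,0}\ge0$ give

$$(b-\tilde b(q))^\top\big(\delta\mathbf 1+(1-\delta)\mathbf 1_H\big)\ge0.$$

Let $\delta\to0$ and use $b(H)=0$. We obtain $\sum_{i\in H}\tilde b_i(q)\le0$, and by Lemma 4.3 equality holds.

Now apply Lemma 4.5 with $\mu=\tilde b(q)$ and $t=\max v$. It gives $\tilde b_i(q)=0$ for all $i\in H$ and all $q\in\mathcal O$. But no $\tilde b_i$ is the zero polynomial. □

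## 5 Cases in which the barrier remains four

### 5.1 Sequential methods

We call a method *sequential* if $s\ge2$, $b_s\ne0$ and $a_{i+1,i}\ne0$ for all $i<s$. The rows of such a method are affinely independent, so no stage is a convex combination of others.

**Theorem 5.1.** *For a sequential method and the EO scheme,*

$$\nu_\infty=\mathcal C,\qquad\mathcal C/2\le\nu_{\rm TV}\le\mathcal C,\qquad2a_{21}\nu_{\rm TV}\le1.$$

*In particular, $\nu_\infty>0$ or $\nu_{\rm TV}>0$ implies order at most four.*

*Proof.* The lower bounds are (6). The last assertion follows from the others and from the barrier for $\mathcal C>0$ [Kra91, RS02].

Let $f$ be convex with minimum $f(0)=0$, and let $y_R<0<y_L$ satisfy $f(y_L)=f(y_R)>0$. The data $(\dots,y_L,y_L,0,y_R,y_R,\dots)$ form a steady state. We claim that any vectors $Y_{-1}$ near $y_L\mathbf 1$ and $Y_0$ near $0$ occur as stage vectors for data near this state.

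Indeed, $\operatorname{range}A=\{v:v_1=0\}$. So (9) with $y_j=(Y_j)_1$ can be solved for one flux when $Y_j$ and the other flux are given. Also, $f$ is strictly monotone near $y_L$ and $y_R$. Starting from $\Phi_{-1/2}$, we can thus determine $\Phi_{1/2},Y_1,\Phi_{3/2},\dots$ and $\Phi_{-3/2},Y_{-2},\dots$ up to $|j|=s+1$, all near their steady values. We leave the remaining data unchanged. They do not influence the cells $-1$ and $0$, which proves the claim.

Assume (N), and let $0\le r<r_1<\nu$. Let $f$ be piecewise linear with slopes $-r_1,-r,\varepsilon^2,\varepsilon$ and kinks at $-1,0,y_L$. Here $y_R=-2$, and $y_L$ is determined by $f(y_L)=f(y_R)$. For small $\eta>0$, prescribe

$$Y_0=\eta(2e_i-\mathbf 1),\qquad Y_{-1}=y_L\mathbf 1+\eta(2e_l-\mathbf 1).$$

Then

$$\alpha_0=\varepsilon^2\operatorname{diag}e_i,\quad\beta_0=r\operatorname{diag}(\mathbf 1-e_i),\quad\beta_1=r_1I,\quad\alpha_{-1}=\varepsilon\operatorname{diag}e_l+O(\varepsilon^2).$$

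From (10) we obtain

$$W_0=(I+A\beta_0)^{-1}\mathbf 1+O(\varepsilon)\quad(m=0),\qquad W_0=\varepsilon(I+A\beta_0)^{-1}Ae_l+O(\varepsilon^2)\quad(m=-1).$$

Row $i$ of $(I+A\beta_0)^{-1}$ involves only the rates of earlier stages, so it equals row $i$ of $(I+rA)^{-1}$. Lemma 4.1(i) and the limit $\varepsilon\to0$ give

$$\tilde b_i(r_1\mathbf 1)\,\big[(I+rA)^{-1}\mathbf 1\big]_i\ge0,\qquad\tilde b_i(r_1\mathbf 1)\,\big[(I+rA)^{-1}A\big]_{il}\ge0.$$

The case $r=0$ shows $\tilde b_i(r_1\mathbf 1)\ge0$ for $0<r_1<\nu$. As a polynomial in $r_1$, this function has leading coefficient $\pm b_sa_{s,s-1}\cdots a_{i+1,i}\ne0$. So it is positive for all but finitely many $r_1\in(0,\nu)$, and the first three conditions in (5) follow for every $r<\nu$. The fourth is $T_{0,0}\le1$ for the flux $f(y)=ry$. Hence $\mathcal C\ge\nu$.

Finally let $0<r<\nu_{\rm TV}$. Take the slopes $-r,\varepsilon,r$ with kinks at $0$ and $1$, and $y_L=2$. Prescribe $Y_{-1}=y_L\mathbf 1$ and $Y_0=\eta(2e_2-\mathbf 1)$. The second entry of $W_0$ is $1-ra_{21}$ for $m=0$ and $ra_{21}$ for $m=-1$. The adjoint of a step function is nondecreasing, so

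$$0\le T_{0,0}-T_{0,-1}=\varepsilon\,\tilde b_2(r\mathbf 1)(1-2ra_{21}).$$

This gives $2ra_{21}\le1$ for all but finitely many such $r$. □

The two methods in [HHU17, Table 1] have $\mathcal C=a_{21}=1$. For them $\nu_\infty=1$ and $\nu_{\rm TV}=1/2$, so the CFL conditions of that paper for EO cannot be relaxed.

### 5.2 Non-convex fluxes

**Proposition 5.2.** *Suppose that, for some $\nu>0$, the EO adjoint step of an explicit RK method is nonexpansive in the maximum norm for all data and all smooth $f$ with $0\le f'\le\nu$. Then the order is at most four.*

*Proof.* Reduce the method and decrease $\nu$ as in Section 4, and take a separated pair $(g,x)$ with $L=2$. Since $0<g'<\nu$ on $(1,\infty)$, there is a smooth $f$ with $0\le f'\le\nu$ that vanishes near zero, agrees with $g$ at the $2s$ stage values, and has any prescribed slopes in $[0,\nu)$ there.

Place the data $x$ in the cells $0$ and $1$, with zeros elsewhere. Prescribe $\alpha_0=\varepsilon\operatorname{diag}e_i$ and $\alpha_1=\operatorname{diag}q$. Lemma 4.1(ii) and $S'(y)\ge0$ give

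$$0\le\tilde b_i(q)\le b_i\qquad\text{for all }q\in(0,\nu)^s.$$

As $\tilde b_i$ is not the zero polynomial, every $b_i$ is positive.

We conclude as in [Kra91]. Order five implies $b^\top(c^2-2Ac)^2=\frac15-\frac4{10}+\frac4{20}=0$, and hence $c^2=2Ac$. The second entry gives $c_2=0$, so the first two rows of $A$ coincide. This is a contradiction. □

## 6 Conclusion

For convex fluxes, a monotone state scheme and a TVD adjoint do not require an SSP method. Explicit RK methods achieve both at order six, and for the Engquist–Osher scheme with a flux-independent CFL constant they cannot do so at order seven. Both halves reflect the same fact. The first direction transversal to the exact elementary weights is $Ac^2-2A^2c$, and its square first appears in the conditions of order seven. The gain over order four requires methods that are not sequential, and for maximum-norm stability it requires convexity.

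The construction uses many stages, and we have not estimated its CFL constant, so no practical efficiency is claimed. We have not proved a barrier for the Lax–Friedrichs scheme or for a single fixed flux. Convergence of the sixth-order adjoint as $h\to0$, along the lines of [HHU17, Proposition 4.7], would also need a discrete one-sided Lipschitz estimate, which we have not established.

## A Proof of Lemma 4.2

*Proof.* (i) Define $\tilde X_j=x_j\mathbf 1+A(\varphi_{j-1}-\varphi_j)$ with $\varphi_{-L-1}=0$. These values are close to those of $X$, and hence distinct. Choose cutoff functions with disjoint compact supports in $(1,\infty)$, each equal to one near one entry of $X$. Add to $g$ these cutoffs multiplied by affine functions, chosen so that the result $\tilde g$ has the values $\varphi$ and the slopes $q$ at $\tilde X$. The correction tends to zero in $C^2$ as $(\varphi,q)\to(g(X),g'(X))$, so $\tilde g\in\mathcal G$. By construction, $\tilde X$ solves (11) for $\tilde g$.

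The same argument allows a small change of $x$. It also applies to the first $i$ stages alone, provided their values are distinct.

(ii) The values of the first stage are the $x_j$, which a small perturbation makes distinct. Suppose the values of the stages $1,\dots,i-1$ are distinct. By (i), arbitrarily small changes of $(g,x)$ let $x$ and the flux values $\varphi_{j,l}$, $l<i$, range over an open set.

The values of the stages $1,\dots,i$ are linear forms in these variables. Forms belonging to different cells differ in their dependence on $x$. Forms belonging to stages $l\neq l'$ in the same cell $j$ differ by $(a^l-a^{l'})\cdot(\varphi_{j-1}-\varphi_j)$. This is a nonzero form, because the rows are distinct. A choice outside finitely many hyperplanes therefore separates the first $i$ stages, and induction completes the proof. □
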